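\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ku}{\overline{K}}
\newcommand{\Kl}{\underline{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{Pathwise Debt Guarantees for Wireless Networks with Hard Delay Constraints and Untrusted Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Hou and Kumar measured a real-time wireless scheduler by the growth of its clients' debts on the scale $\phi(t)=\sqrt{2t\log\log t}$. Debt based policies do well on this scale because they pool the channel fluctuations of all clients. For the same reason, one client that withholds acknowledgments can starve the rest. We ask how much of the pooling gain can be guaranteed when up to $f$ of the $N$ clients collude and send arbitrary causal feedback. We assume that the reliabilities of honest channels are known, and that the only tight rate constraint is the one for the full set of clients.

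Almost surely, nothing is lost. For every frame length $\tau$, one policy gives each honest client the optimal iterated logarithm constant of the fully honest network, even if all other clients are faulty. A bound that must hold at all times with probability $1-\delta$ does have a price. We find it when $f=N-1$ or $\tau\le N$. To first order, the total weighted debt bound
\[
\sqrt{2t\left(\sigma^2\log\log t+K^2\log(1/\delta)\right)}
\]
is achievable, with explicit $\sigma$ and $K$. As $\delta\to0$, no policy improves it by a constant factor throughout a range $\sqrt T\le t\le T$ with $T\ge\log^3(1/\delta)$. For identical clients with $\tau\le N$, we get $K^2=\sigma^2(1+f(f+1)/N)$. For the remaining values of $f$ and $\tau$ we bound $K$ from above and below.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an access point that sends real-time traffic to $N$ clients over unreliable channels. Slots are grouped into frames of length $\tau$. Each client has one new packet per frame, and the packet expires when the frame ends. One transmission fits in a slot. A transmission to client $j$ succeeds with probability $p_j$, and the client reports whether it did. Client $j$ asks for $q_j$ deliveries per frame on average. Its debt after $t$ frames is
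\begin{equation}\label{eq:debt}
d_j(t)=tq_j-\text{(packets delivered to $j$ in frames $1,\dots,t$)}.
\end{equation}

Hou, Borkar and Kumar~\cite{hbk} introduced this model and found its rate region. They also showed that every feasible requirement is met by the maximum weighted debt first (MWDF) policy, which serves the clients in each frame in decreasing order of $d_j/\alpha_j$, for fixed weights $\alpha_j>0$. Singh, Hou and Kumar~\cite{shk} asked how fast the debts grow when $q$ is on the boundary of the region. They bounded $\limsup d_j(t)/\phi(t)$, where $\phi(t)=\sqrt{2t\log\log t}$, and found the optimal value for identical clients. Longer frames are studied further in~\cite{shk2}. A related theory in terms of variances is developed in~\cite{guo}.

The gain found in~\cite{shk} comes from pooling. Take $\tau=1$ and identical clients. Round robin leaves each client with the fluctuations of its own channel, and its constant is $\sqrt{p(1-p)/N}$. MWDF spreads all fluctuations over all clients, and its constant is $\sqrt{p(1-p)}/N$, smaller by a factor $\sqrt N$. However, under round robin no client can harm another. Under MWDF, a client that never acknowledges has the largest debt forever, and nobody else receives more than one packet. A client that stays within its own long run statistics can also do harm, by timing its reported failures to follow those of the others.

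Motivated by this, we ask whether the fine grained guarantees of~\cite{shk} can be offered to a client that does not trust the other clients. Up to $f$ clients may be faulty. They may collude and see the whole past, but they can neither foresee nor alter the outcomes of an honest client. Under the heavy traffic assumption~\eqref{eq:heavy} below, we prove the following.

\begin{enumerate}
\item For every $\tau$, a vector $v>0$ of almost sure bounds on $\limsup d_j/\phi$ can be guaranteed to the honest clients, against any number of faulty ones, if and only if $\sum_jv_j/p_j\ge\sigma$. Here $\sigma$ is given by~\eqref{eq:sigma}. The condition is the same as when everyone is honest (Theorem~\ref{thm:as}). This follows from a result that transfers any given almost sure property of a deterministic policy to the untrusted setting (Theorem~\ref{thm:transfer}).
\item Suppose the bounds must hold at all times with probability $1-\delta$. If $f=N-1$ or $\tau\le N$, their optimal weighted sum is
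\[
\sqrt{2t\left(\sigma^2\log\log t+K^2\log(1/\delta)\right)},
\]
in the first order sense of Theorem~\ref{thm:opt}. Distrust affects only the second term. In the other cases we obtain the same expression with an upper and a lower value of $K$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For identical clients and $\tau\le N$, we have $K^2/\sigma^2=1+f(f+1)/N$. So the price is small when $f$ is small compared with $\sqrt N$.
\end{enumerate}

The tension between isolation and sharing is an old theme in scheduling~\cite{csz}. In wireless networks it is often handled by limiting the airtime that a bad link may consume~\cite{elf}. The fluctuation results in~\cite{shk,shk2,guo} assume that every client follows the model. In mechanism design, Jackson and Sonnenschein~\cite{js} and Escobar and Toikka~\cite{et} test reports and replace those that fail, which protects the long run average payoff of a truthful agent. We borrow the idea of replacement. Protecting averages, however, only controls debts up to $o(t)$.

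The closest probabilistic result is by Alon, Gunby, He, Shmaya and Solan~\cite{alon}. They show that if a probability one target is missed because a single player deviated, then that player can be named after the infinite play has been observed. They also give a version for targets of high probability. A scheduler has to act online and face a coalition, and it has to prevent the miss. Online martingale tests for deviations in games appear in~\cite{ttp}. Splitting a martingale into factors that bet on different positions, which is our starting point, is a known device in algorithmic randomness; see~\cite{csvv}. The use of geometric windows for time uniform bounds is also standard~\cite{howard}.

Our upper bound works in two stages. We split a test martingale into one account per client and cap each account. This makes large excursions of the total debt rare, whatever the faulty clients do. When an excursion does begin, we audit the clients individually. Because there are few audits, they need no $\log\log t$ allowance. The lower bound mirrors this: the faulty clients behave honestly until chance produces an excursion, and then they extend it.

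Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the tools. Section~\ref{sec:as} treats almost sure bounds. Sections~\ref{sec:upper} and~\ref{sec:lower} treat finite confidence and optimality, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

Let $N\ge2$, $0<p_j<1$ and $q_j>0$, all known to the access point. Put $[N]=\{1,\dots,N\}$ and $p_*=\min_j\min(p_j,1-p_j)$. Let $\gamma_j$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $p_j$, and define
\[
\Gamma_S=\sum_{j\in S}\gamma_j,\qquad \rho(S,r)=E\min(r,\Gamma_S),\qquad \rho(S)=\rho(S,\tau).
\]
The rate region of~\cite{hbk} is given by $\sum_{j\in S}q_j/p_j\le\rho(S)$ for all $S$. As in~\cite{shk}, we assume heavy traffic with one tight constraint:
\begin{equation}\label{eq:heavy}
\sum_{j=1}^N\frac{q_j}{p_j}=\rho([N]),\qquad
\eta:=\min_{\emptyset\ne S\subsetneq[N]}\Big(\rho(S)-\sum_{j\in S}\frac{q_j}{p_j}\Big)>0 .
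\end{equation}
The workload is $W(t)=\sum_jd_j(t)/p_j$. Weights $\alpha_j>0$ are always normalized so that $\sum_j\alpha_j/p_j=1$.

In each slot a policy either idles or transmits to some client, who returns a report in $\{0,1\}$. The policy may be randomized and may use all earlier reports. A packet is delivered if at least one of its transmissions succeeds.

A fixed but unknown set $F$ of clients is \emph{faulty}, and the others are \emph{honest}. A transmission to an honest client $j$ succeeds with conditional probability $p_j$, given the past and the private randomness of the access point and of the faulty clients. An honest client reports the true outcome. The faulty clients choose their reports jointly, as any randomized function of the transmissions so far and the earlier reports. This covers lying, and also channels that do not follow the model. We write $P^0$ for the law when everyone is honest.

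Debts can be computed from any sequence of outcomes, true or not. We use the same symbols in all cases and say which sequence is meant.

Let $0\le f\le N-1$. A policy \emph{$(f,\delta)$-guarantees} the deterministic bounds $b_j(t)\ge0$ if, for every $F$ with $|F|\le f$, every behavior of $F$ and every $j\notin F$, the true debt satisfies
\[
P\big(d_j(t)>b_j(t)\text{ for some }t\ge1\big)\le\delta .
\]

We use the Azuma--Hoeffding inequality, the strong law for martingales with bounded increments, and the following three facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at or below $1$ ever reaches level $h$ with probability at most $1/h$.
\item \emph{Law of the iterated logarithm}~\cite{stout}. If a martingale $M$ has bounded increments and its predictable variation $A$ tends to infinity a.s., then $\limsup M/\sqrt{2A\log\log A}=1$ a.s.
\item \emph{Drift lemma}~\cite{hajek}. Let $V_n\ge0$ be adapted, with $V_0=0$ and bounded increments. Suppose its conditional drift is below a negative constant whenever $V_n$ exceeds a fixed level. Then $\sup_nE\exp(\theta V_n)<\infty$ for some $\theta>0$.
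\end{itemize}

\section{Preliminary Results}\label{sec:prelim}

\subsection{The workload martingale}

A \emph{rule} is a deterministic policy for one frame. There are finitely many rules. Given its random seed, any policy selects a rule at the start of each frame. A client is \emph{pending} if it has not yet reported a success in the current frame. A transmission to a pending client is \emph{fresh}. A rule is \emph{non-idling} if it makes a fresh transmission whenever some client is pending.

Consider a slot with pending set $R$ and with $r\ge1$ slots left, counting the current one. Put $\psi=P(\Gamma_R\ge r)$, which is positive exactly when $R\neq\emptyset$. For a fresh transmission to $j$ with report $y$, put
\[
\xi=\psi\,(1-y/p_j).
\]
If $j$ is honest, $\xi$ has conditional mean zero and conditional variance $\psi^2(1-p_j)/p_j$. Let $M_j(t)$ and $A_j(t)$ be the sums of $\xi$ and of $\psi^2(1-p_j)/p_j$ over the fresh transmissions to $j$ in the first $t$ frames. Put $M=\sum_jM_j$ and $A=\sum_jA_j$.

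\begin{lemma}\label{lem:decomp}
For every sequence of reports, the workload computed from them satisfies $W(t)=M(t)+J(t)$, where $J(t)\ge0$ is the sum of $\psi$ over the slots with no fresh transmission. In particular, $W=M$ under non-idling rules.
\end{lemma}

\begin{proof}
We have $\rho(R,r)-\rho(R,r-1)=\psi$. For $j\in R$, the memoryless property gives
\[
\rho(R,r)=1+p_j\rho(R\setminus\{j\},r-1)+(1-p_j)\rho(R,r-1).
\]
Consider the quantity $\sum_{i\notin R}1/p_i+\rho(R,r)$. It falls by $\psi$ in every slot without a fresh success. By the two identities, it rises by $\psi(1-p_j)/p_j$ on a fresh success of $j$. So it falls by $\xi$ at every fresh transmission. It starts the frame at $\rho([N])=\sum_jq_j/p_j$ and ends at the sum of $1/p_i$ over the delivered packets. Its total fall is therefore the increment of $W$.
\end{proof}

For a rule $a$, let $\mu_j(a)$ be the probability of a delivery to $j$, and let $s_j(a)$ be the mean increment of $A_j$, both under $P^0$. Extend $\mu$ and $s$ linearly to probability distributions $x$ on rules. Define the polytopes
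\[
\mathcal X=\{x:\mu(x)\ge q\},\qquad \mathcal S=\{s(x):x\in\mathcal X\}.
\]
A point of $\mathcal S$ says how much of the workload variance passes through each client. With $\Gamma=\Gamma_{[N]}$ and $I=(\tau-\Gamma)^+$, put
\begin{equation}\label{eq:sigma}
c_j=\frac{q_j(1-p_j)}{p_j^2},\qquad \sigma^2=\sum_{j=1}^Nc_j+\Var(I)+2\Cov(I,\Gamma).
\end{equation}

\begin{lemma}\label{lem:shares}
\begin{enumerate}
\item[(i)] $\mathcal X$ is nonempty. Every $x\in\mathcal X$ has $\mu(x)=q$ and uses only non-idling rules.
\item[(ii)] Every $s\in\mathcal S$ has positive entries, and $\sum_js_j=\sigma^2$.
\item[(iii)] If $\tau\le N$, then $\mathcal S=\{(c_1,\dots,c_N)\}$.
\item[(iv)] For every client $k$, some fixed periodic sequence of rules never serves $k$ and gives each $j\ne k$ a mean delivery rate strictly above $q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\mathbb R^N$, and relabel so that $z_1\ge\dots\ge z_N$. Let $a(z)$ be the priority rule for this order. The mean number of fresh transmissions to $j$ is $\mu_j/p_j$, so $\sum_{j\le k}\mu_j(a(z))/p_j=\rho(\{1,\dots,k\})$. Summation by parts and~\eqref{eq:heavy} give
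\begin{equation}\label{eq:greedy}
\sum_jz_j\,\frac{q_j-\mu_j(a(z))}{p_j}\le-\eta\,(\max_jz_j-\min_jz_j).
\end{equation}
So no hyperplane strictly separates $q$ from the convex hull of the vectors $\mu(a)$, and $\mathcal X\ne\emptyset$. For $x\in\mathcal X$, the mean increment of $W$ is at most zero. By Lemma~\ref{lem:decomp} it equals the mean increment of $J$, which is at least zero. Both vanish, which proves (i).

For (ii), positivity follows from $q_j>0$. For a non-idling rule $a$, the sum $\sum_js_j(a)$ is the variance of the increment of $W$. Let $\gamma_j$ be the number of attempts that packet $j$ needs, and let $X$ be the sum of $1-y/p_j$ over all fresh transmissions of the frame. There are $\tau-I$ such transmissions, so the increment of $W$ is $I+X$ plus a constant. We have $EX=0$ and $EX^2=\sum_j\mu_j(a)(1-p_j)/p_j^2$. On $\{I>0\}$ all packets are delivered, and $X=\Gamma-E\Gamma$. Hence $E[IX]=\Cov(I,\Gamma)$. Averaging over $x$ gives~\eqref{eq:sigma}.

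If $\tau\le N$, then $|R|\ge r$ in every slot. So $\psi=1$, and (iii) follows.

For (iv), choose $\zeta>0$ so that $(1+\zeta)q$ satisfies the rate constraints for all $S\subseteq[N]\setminus\{k\}$. Apply the same summation by parts and separation argument to these clients, with $z\ge0$. It shows that a mixture of their priority rules dominates $(1+\zeta)q$ on them. Approximate this mixture by a rational one.
\end{proof}

The next lemma gives a policy that keeps the debts proportional to the workload and also realizes a prescribed point of $\mathcal S$. Part (a) uses the drift method, as in~\cite{shk}.

\begin{lemma}\label{lem:cyclic}
Fix weights $\alpha$, a point $s\in\mathcal S$ and $\eps>0$. There are a deterministic policy using only non-idling rules and a constant $C$ such that, for every $\lambda\ge1$, each of the following has $P^0$-probability at least $1-\exp(-\lambda)$:
\begin{enumerate}
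\item[(a)] $|d_j(t)-\alpha_jW(t)|\le C(\lambda+\log t)$ for all $j$ and $t\ge1$;
\item[(b)] $A_j(t)-A_j(u)\le(1+\eps)s_j(t-u)+C(\lambda+\log t)$ for all $j$, $t\ge1$ and $0\le u\le t$.
\end{enumerate}
Statement (a) also holds for MWDF with weights $\alpha$.
\end{lemma}

\begin{proof}
Let $s=s(x)$ with $x\in\mathcal X$, and put $z_j=d_j/\alpha_j-W$. The policy works in cycles of $m$ frames. The first $k$ frames use the rule $a(z)$, with $z$ taken at the start of the cycle. The other frames use a fixed list of rules from the support of $x$, in which rule $a$ occurs within one of $(m-k)x_a$ times.

The mean debt increment over the fixed list is bounded independently of $m$ and $k$, and its workload is zero. So its inner product with $(z_j/p_j)_j$ is at most $C_0(\max z-\min z)$, for a constant $C_0$. Choose $k$ with $k\eta\ge C_0+\eta$. Then choose $m$ so large that the conditional mean increment of each $A_j$ over a cycle is at most $(1+\eps/2)ms_j$.

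Use the inner product with weights $\alpha_j/p_j$. The vector $z$ has weighted mean zero, so $\|z\|\le\max z-\min z$. By~\eqref{eq:greedy}, its increment over a cycle satisfies, conditionally on the past,
\[
E\langle z,\Delta z\rangle=E\sum_jz_j\,\Delta d_j/p_j\le-\eta\|z\| .
\]
Since $\Delta z$ is bounded, $E\|z+\Delta z\|\le\|z\|-\eta+C/\|z\|$ for $z\ne0$. The drift lemma gives $\sup_tE\exp(\theta\|z(t)\|)<\infty$ for some $\theta>0$. Markov's inequality and a union bound over $t$ prove (a). For MWDF, the same argument applies with $m=k=1$ and $C_0=0$.

By the Azuma--Hoeffding inequality over cycles, $A_j(t)-A_j(u)$ exceeds $(1+\eps)s_j(t-u)+w$ with probability at most $C\exp(-w/C)$, for all $w\ge0$. A union bound over $j$, $u$ and $t$ proves (b).
\end{proof}

\subsection{Guarding a policy}

Let $\pi$ be a deterministic policy. We will run $\pi$ on a \emph{record}, which is a sequence of outcomes that may differ from the reports. A record has one entry per slot, and the entry is blank when $\pi$ idles. The law $P^0$ is a measure on records.

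Let $Z$ be a positive $P^0$-martingale on finite records, with initial value $1$. The \emph{account} $Z_j$ of client $j$ is the product of the one step ratios of $Z$ over the slots in which $\pi$ transmits to $j$. Thus $Z=\prod_jZ_j$.

Fix caps $1\le h_1\le h_2\le\cdots$. The \emph{guarded} policy makes the transmissions that $\pi$ prescribes for the current record. When client $j$ reports $y$ in slot $n$, it appends $y$ to the record, unless this would make $Z_j>h_n$. In that case it appends $1-y$, and we say that $j$ is \emph{corrected}. The true and recorded debts of an honest client differ by at most the number of its corrections.

\begin{lemma}\label{lem:guard}
For every faulty set and every behavior of it, the following hold.
\begin{enumerate}
\item[(i)] After $n$ slots, $Z\le h_n^N$.
\item[(ii)] A given honest client is corrected in some slot $n'\ge n$ with probability at most $1/(p_*h_n)$.
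\item[(iii)] Let $h\ge1$, and let $\mathcal B$ be a set of finite records that is reached with $P^0$-probability at most $h^{-N}/2$. For a suitable $Z$, the guard with constant cap $h$ never reaches $\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $\pi$ transmits to $j$, the current value of $Z_j$ is the average of its two possible next values, with weights $p_j$ and $1-p_j$. If the current value is at most $h_n$ and one next value exceeds $h_n$, then the other is below $h_n$. This proves (i) by induction.

A correction only lowers $Z_j$, and $Z_j$ does not move in the slots of other clients. So $Z_j$ is a supermartingale whenever $j$ is honest. A correction in slot $n'$ requires the current value of $Z_j$ to exceed $p_*h_{n'}$. Ville's inequality gives (ii).

For (iii), put $b=h^{-N}/2$ and
\[
Z(\omega)=\frac{b+P^0(\text{reach }\mathcal B\mid\omega)}{b+P^0(\text{reach }\mathcal B)}.
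\]
On $\mathcal B$ we have $Z>1/(2b)=h^N$, which (i) excludes.
\end{proof}

\section{Almost Sure Bounds With Any Number of Faulty Users}\label{sec:as}

The first theorem does not use~\eqref{eq:heavy}.

\begin{theorem}\label{thm:transfer}
Let $\pi$ be a deterministic policy, and let $\mathcal G$ be a measurable set of infinite records with $P^0(\mathcal G)=1$. There is a guarded version of $\pi$ such that, for every faulty set and every behavior of it, the record lies in $\mathcal G$ and each honest client is a.s.\ corrected only finitely often.
\end{theorem}

\begin{proof}
For each $k\ge1$, cover the complement of $\mathcal G$ by cylinders of total probability at most $2^{-k}$. Let $B_n$ be the union of all these cylinders that have length $n$. Then $\sum_nP^0(B_n)\le1$. A cylinder of length $n$ has probability at least $p_*^n$, so every record outside $\mathcal G$ lies in infinitely many $B_n$.

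Choose caps $h_n\uparrow\infty$ slowly enough that $H:=1+\sum_nh_n^{N+1}P^0(B_n)$ is finite. Guard $\pi$ with
\[
Z(\omega)=\frac1H\Big(1+\sum_nh_n^{N+1}P^0(B_n\mid\omega)\Big).
\]
If the record lies in $B_n$, then Lemma~\ref{lem:guard}(i) gives $h_n^{N+1}/H\le h_n^N$, that is, $h_n\le H$. This holds for only finitely many $n$, so the record lies in $\mathcal G$. The claim about corrections follows from Lemma~\ref{lem:guard}(ii) by letting $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:lil}
Suppose everyone is honest, and a policy has $\limsup d_j(t)/t\le0$ a.s.\ for every $j$. Then $\limsup M(t)/\phi(t)=\sigma$ a.s.
\end{lemma}

\begin{proof}
Let $x(t)$ be the empirical distribution of the rules used in the first $t$ frames. By the strong law, $q-d(t)/t-\mu(x(t))\to0$ and $A_j(t)/t-s_j(x(t))\to0$. So every limit point of $x(t)$ lies in $\mathcal X$. By Lemma~\ref{lem:shares}(ii), $A(t)/t\to\sigma^2$. Now apply the law of the iterated logarithm.
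\end{proof}

\begin{theorem}\label{thm:as}
Assume~\eqref{eq:heavy}.
\begin{enumerate}
\item[(i)] For any weights $\alpha$, there is a guarded version of MWDF under which every honest client has
\[
\limsup_{t\to\infty}\frac{d_j(t)}{\phi(t)}=\alpha_j\sigma\quad\text{a.s.},
\]
for every faulty set and every behavior of it.
\item[(ii)] If everyone is honest and some policy has $\limsup d_j(t)/\phi(t)\le v_j$ a.s.\ for real numbers $v_1,\dots,v_N$, then $\sum_jv_j/p_j\ge\sigma$.
\end{enumerate}
Hence a vector $v>0$ can be guaranteed against any number of faulty clients if and only if $\sum_jv_j/p_j\ge\sigma$.
\end{theorem}

\begin{proof}
Under MWDF and $P^0$, we have $W=M=o(t)$ a.s. Lemma~\ref{lem:cyclic}(a) gives $d_j-\alpha_jW=O(\log t)$ a.s. By Lemma~\ref{lem:lil}, the set of records with $\limsup d_j/\phi=\alpha_j\sigma$ for all $j$ has probability one. Theorem~\ref{thm:transfer} gives (i). Part (ii) follows from Lemma~\ref{lem:lil} and $W\ge M$. For the last claim, take $\alpha$ proportional to $v$.
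\end{proof}

The policy in (i) also removes the reward for lying on this scale. Suppose a coalition has physical channels that follow the model, but misreports. The access point and the coalition together form a policy acting on the true outcomes, so (ii) applies. The other clients keep their constants by (i). So the coalition cannot secure almost sure bounds $v_j\le\alpha_j\sigma$ for all its members with one inequality strict.

\section{Finite Confidence With General Frame Length}\label{sec:upper}

Theorem~\ref{thm:as} does not say when the asymptotic behavior sets in, and the faulty clients can influence this. We now ask for bounds that hold from the first frame. Define
\[
\mathcal E=\Big\{e\in\mathbb R_+^N:\text{ for every $j$ there is $F\not\ni j$ with $|F|\le f$ and }\sum_{i\notin F}e_i\le1\Big\}.
\]
One may read $e_i$ as the evidence against client $i$, in units of $\log(1/\delta)$. Then $e\in\mathcal E$ says that every client could still be honest. Put
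\begin{equation}\label{eq:K}
\Ku=\min_{s\in\mathcal S}\max_{e\in\mathcal E}\sum_j\sqrt{s_je_j},\qquad
\Kl=\max_{e\in\mathcal E}\min_{s\in\mathcal S}\sum_j\sqrt{s_je_j}.
\end{equation}
Clearly $0<\Kl\le\Ku$.

\begin{lemma}\label{lem:K}
We have
\begin{equation}\label{eq:Kformula}
\Ku^2=\min_{s\in\mathcal S}\ \max_{|U|=f+1}\Big[\Big(\sum_{j\in U}\sqrt{s_j}\Big)^2+\sum_{j\notin U}s_j\Big].
\end{equation}
If $f=N-1$ or $\tau\le N$, then $\Kl=\Ku$.
\end{lemma}

\begin{proof}
Let $e\in\mathcal E$, and let $U$ index its $f+1$ largest entries. The condition defining $\mathcal E$, applied to the largest entry, gives $\max_{j\in U}e_j+\sum_{j\notin U}e_j\le1$. By Cauchy--Schwarz, $(\sum_j\sqrt{s_je_j})^2$ is at most the bracket in~\eqref{eq:Kformula}. Conversely, for any $U$ of size $f+1$, a nonnegative vector that is constant on $U$ and satisfies this constraint lies in $\mathcal E$. One such vector gives equality in Cauchy--Schwarz.

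If $\tau\le N$, then $\mathcal S$ is a single point. If $f=N-1$, then $\mathcal E=[0,1]^N$, and $e=(1,\dots,1)$ is a maximizer for every $s$.
\end{proof}

From now on,
\[
L=\log(1/\delta),\qquad \ell(t)=\log\log(t+16),\qquad B_K(t)=\sqrt{2t\left(\sigma^2\ell(t)+K^2L\right)} .
\]

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:heavy}, and fix $f$, weights $\alpha$ and $\eps>0$. There is a constant $C$ such that, for every $\delta$ with $L\ge1$, some deterministic policy $(f,\delta)$-guarantees
\[
b_j(t)=(1+\eps)\,\alpha_jB_{\Ku}(t)+CL .
\]
\end{theorem}

\begin{proof}
Write $K=\Ku$. Constants $C$ may depend on $\eps$, but not on $\delta$ or $t$. Constants in $O(\cdot)$ depend only on the network and on $\alpha$. It suffices to prove the bound with $1+O(\eps)$ in place of $1+\eps$, for small $\eps$.

Let $s\in\mathcal S$ attain $\Ku$, and let $\pi$ be the policy of Lemma~\ref{lem:cyclic}. The processes $d$, $W$, $M_j$ and $A_j$ are computed from the record, so $W=M$. Since $\xi$ is bounded, there is $\theta_\eps>0$ such that, for the true outcome of an honest client and conditionally on the past,
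\begin{equation}\label{eq:mgf}
E\exp\Big(\theta\xi-\frac{1+\eps}2\,\theta^2\Var\xi\Big)\le1,\qquad0\le\theta\le\theta_\eps .
\end{equation}
Put $h=4N/(p_*\delta)$ and $\lambda=\log(6h^N)$. Note that $\lambda\le CL$.

\smallskip\noindent\emph{Step 1: Alarms.}
Let $t_n=\lceil(1+\eps)^n\rceil$ for $n\ge1$, and $t_n=0$ for $n\le0$. Fix an integer $D$ with $(1+\eps)^{-D}\le\eps^2$. Window $n$ is the interval $[t_{n-D},t_n]$. It is \emph{large} if $t_n\ge C_1L$, where $C_1$ is chosen below. Each large window has a parameter $\beta_n\in(0,\theta_\eps]$. It raises an \emph{alarm} at the first time $t$ in the window, if any, at which
\begin{equation}\label{eq:alarm}
\beta_n\big(W(t)-W(t_{n-D})\big)-\frac{1+\eps}2\beta_n^2\big(A(t)-A(t_{n-D})\big)>(1+\eps)\ell(t_n).
\end{equation}

Under $P^0$, given the past at the start of the window, an alarm has probability at most $\exp(-(1+\eps)\ell(t_n))\le Cn^{-1-\eps}$. This follows from~\eqref{eq:mgf} and Ville's inequality. Windows whose indices agree modulo $D$ share no frame. So the number $X$ of alarms in one residue class satisfies $E^0\exp(X)\le\prod_n(1+Cn^{-1-\eps})<\infty$. Hence there is an integer $\nu$ with $1\le\nu\le C\lambda$ such that more than $\nu$ alarms occur in total with $P^0$-probability at most $\exp(-\lambda)$. This $\nu$ does not depend on $C_1$ or on the $\beta_n$.

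Now set
\[
g=\lceil\eps^{-2}\rceil+1,\qquad L'=L+\log(4\nu)+N\log g,
\]
\[
B'_n=\sqrt{2t_n\left(\sigma^2\ell(t_n)+K^2L'\right)},\qquad\beta_n=\frac{B_n'}{\sigma^2t_n},\qquad
\Theta_n=\big\{i\eps\sqrt{L'/t_n}:i=0,\dots,g-1\big\}.
\]
We have $L'\le(1+\eps)L+C$. Choose $C_1$ so large that in every large window, $\beta_n$ and all points of $\Theta_n$ are at most $\theta_\eps$, $\eps B'_n\ge1$, and the term $C(\lambda+\log t_n)$ of Lemma~\ref{lem:cyclic}(b) is at most $\eps^2t_n$.

Let $\mathcal B$ be the set of finite records that violate Lemma~\ref{lem:cyclic}(a) or (b), or that contain more than $\nu$ alarms. It is reached with $P^0$-probability at most $3\exp(-\lambda)=h^{-N}/2$. The access point runs $\pi$ with the guard of Lemma~\ref{lem:guard}(iii). Then, whatever the reports, the record satisfies (a) and (b) and has at most $\nu$ alarms. In particular, for $u\le t$ in a large window $n$,
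\begin{equation}\label{eq:var}
A_j(t)-A_j(u)\le(1+\eps)s_j(t-u)+\eps^2t_n .
\end{equation}
The probability that some honest client is ever corrected is at most $\delta/4$.

\smallskip\noindent\emph{Step 2: Audits.}
An alarm at time $u$ in window $n$ starts an audit, which lasts until $t_n$. The audit tracks
\[
Y_j(t)=\frac1g\sum_{\theta\in\Theta_n}\exp\Big(\theta\big(M_j(t)-M_j(u)\big)-\frac{1+\eps}2\theta^2\big(A_j(t)-A_j(u)\big)\Big).
\]
It \emph{convicts} client $j$ at time $t$ if
\[
\prod_{i\notin F}Y_i(t)>\frac{4\nu}\delta\qquad\text{for every $F\not\ni j$ with $|F|\le f$.}
\]
At the first conviction, the access point moves permanently to Step 5.

Let $F$ be the true faulty set. Multiply $\prod_{i\notin F}Y_i$ by the indicator that no honest client has been corrected so far. At most one $Y_i$ moves in each slot. So by~\eqref{eq:mgf}, this product is a supermartingale from the alarm onward, slot by slot. Apply Ville's inequality to each of the at most $\nu$ audits. The probability that an honest client is convicted while no honest client has been corrected is then at most $\delta/4$.

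\smallskip\noindent\emph{Step 3: The workload in one window.}
Let $t$ lie in a large window $n$, strictly before the first conviction. Suppose first that this window raised an alarm at a time $u\le t$.

Put $e_j=\log(gY_j(t))$. The term $\theta=0$ shows that $e_j\ge0$. Since nobody is convicted, $e/L'\in\mathcal E$, and in particular $e_j\le L'$. Put $V_j=(1+\eps)(A_j(t)-A_j(u))$, which is $O(t_n)$. For every positive $\theta\in\Theta_n$,
\[
M_j(t)-M_j(u)\le e_j/\theta+\theta V_j/2 .
\]
Take the smallest positive grid point that is at least $\sqrt{2e_j/V_j}$. If there is none, or if $V_j=0$, take the largest grid point, which is at least $\eps^{-1}\sqrt{L'/t_n}$. In both cases the right side is at most $\sqrt{2e_jV_j}+O(\eps)\sqrt{L't_n}$. Sum over $j$, and use~\eqref{eq:var} and the choice of $s$. This gives
\begin{equation}\label{eq:after}
W(t)-W(u)\le K\sqrt{2L'(t-u)}+O(\eps)B_n'
\le\frac{K^2L'}{\beta_n\sigma^2}+\frac{\beta_n\sigma^2(t-u)}2+O(\eps)B'_n .
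\end{equation}

Inequality~\eqref{eq:alarm} fails at time $u-1$, and $W$ rises by at most $\tau$ in a frame. With~\eqref{eq:var} and $\sum_js_j=\sigma^2$, we get
\begin{equation}\label{eq:before}
W(u)-W(t_{n-D})\le\frac{\ell(t_n)}{\beta_n}+\frac{\beta_n\sigma^2u}2+O(\eps)B_n' .
\end{equation}
Adding~\eqref{eq:after} and~\eqref{eq:before} eliminates $u$:
\begin{equation}\label{eq:window}
W(t)-W(t_{n-D})\le\frac{\sigma^2\ell(t_n)+K^2L'}{\beta_n\sigma^2}+\frac{\beta_n\sigma^2t_n}2+O(\eps)B_n'=(1+O(\eps))B_n'.
\end{equation}
If the window has raised no alarm by time $t$, then~\eqref{eq:before} holds with $u=t$, and~\eqref{eq:window} follows again.

\smallskip\noindent\emph{Step 4: Chaining the windows.}
Let $t\ge1$ precede the first conviction, and let $n$ be minimal with $t_n\ge t$. If window $n$ is not large, then $W(t)\le\tau C_1L$. Otherwise, apply~\eqref{eq:window} to windows $n,n-D,n-2D,\dots$ as long as they are large. What remains is at most $\tau C_1L$. For $i\ge1$ we have $t_{n-iD}\le2\eps^{2i}t_n$, so $B'_{n-iD}\le\sqrt2\,\eps^iB'_n$. Hence
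\[
W(t)\le(1+O(\eps))B_n'+CL .
\]
Next, $t_n\le(1+\eps)t$ and $L'\le(1+\eps)L+C$, so $B_n'\le(1+O(\eps))B_K(t)+C\sqrt t$. Any fixed multiple of $\sqrt t+\log t$ is at most $\eps B_K(t)+C$. Using (a) of Lemma~\ref{lem:cyclic}, we conclude that
\begin{equation}\label{eq:final}
d_j(t)\le(1+O(\eps))\,\alpha_jB_K(t)+CL .
\end{equation}
A debt rises by at most one per frame, so~\eqref{eq:final} also holds at the time of the first conviction.

\smallskip\noindent\emph{Step 5: After a conviction.}
The access point drops one convicted client $k$. It then runs the periodic schedule of Lemma~\ref{lem:shares}(iv) on a new record. Under $P^0$, each remaining debt has negative drift. By Hoeffding's inequality and a union bound over time, the probability that one of them ever rises more than $C\lambda$ above its starting value is at most $\exp(-\lambda)$.

Guard the schedule against this event, with cap $h$. The probability that this guard corrects an honest client is at most $\delta/4$. Since $B_K$ is increasing, \eqref{eq:final} continues to hold for all $j\ne k$, with a larger $C$.

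Outside an event of probability $3\delta/4$, no honest client is ever corrected or dropped. The true debts of all honest clients then equal their recorded debts, and satisfy~\eqref{eq:final} at all times.
\end{proof}

\section{Lower Bound for Arbitrary Policies}\label{sec:lower}

In this section debts are computed from the reports. We first construct reports that raise the workload while giving little evidence against each client. The policy can shift variance between clients as it goes, so the construction has to adapt to it.

\begin{lemma}\label{lem:steer}
Partition the clients into groups $G$, and give each group a budget $e_G\in[0,1]$. Put
\[
\kappa=\min_{s\in\mathcal S}\sum_G\sqrt{e_Gs_G},\qquad\text{where } s_G=\sum_{j\in G}s_j .
\]
For every $\eps>0$ there are $\eta_0>0$ and $C$ with the following property. Let $\lambda\ge C$ and $n\ge C\lambda$. Then there is a law $Q$ for the reports in $n$ frames, whose conditional probabilities lie in $(0,1)$ and depend only on the transmissions so far and the earlier reports, such that for every policy, with $Q$-probability at least $3/4$ both of the following hold:
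\begin{enumerate}
\item[(i)] $\log\Lambda_G\le(e_G+\eps)\lambda$ for every $G$;
\item[(ii)] $W(n)\ge(\kappa-\eps)\sqrt{2\lambda n}$, or $d_j(t)\ge\eta_0n$ for some $j$ and some $t\le n$.
\end{enumerate}
Here $\Lambda_G$ is the product, over the reports of clients in $G$, of the ratio of the conditional probability under $Q$ to that under $P^0$.
\end{lemma}

\begin{proof}
We choose a small $\zeta>0$, then a large integer $m$, then $\eta_0$, and finally $C$. Below, $o(1)$ and ``with high probability'' refer to $C\to\infty$, uniformly in the policy.

Divide the frames into $m$ blocks whose lengths differ by at most one. Write $\avg$ for the average over blocks. For a group $G$, let $\hat s_k=\hat s_k^G$ be $m/n$ times the increment of $\sum_{j\in G}A_j$ over block $k$. These numbers are bounded by a constant of the network. Define
\[
w_1=\zeta,\qquad w_{k+1}=w_k+m^{-1/2}(\hat s_k+\zeta-w_k),\qquad\theta_k=\sqrt{\frac{2\lambda e_G}{nw_k}} .
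\]
Then $w_k$ is bounded and at least $\zeta$, so $\theta_k=o(1)$. At a fresh transmission to a client of $G$ in block $k$, let $Q$ multiply the honest probability of each report by $1+\theta_k\xi$. All other reports keep their honest probabilities.

At such a transmission, $\xi$ has $Q$-mean $\theta_k\Var\xi$, and $\log(1+\theta_k\xi)$ has $Q$-mean $(1+o(1))\theta_k^2\Var\xi/2$, where the variances are under $P^0$. The centered sums of these two quantities have variances $O(n)$ and $O(\lambda/\zeta)$. By Chebyshev's inequality, with high probability,
\begin{equation}\label{eq:comp}
\frac{\log\Lambda_G}\lambda=e_G\avg\frac{\hat s_k}{w_k}+o(1),\qquad
\frac{\sum_{j\in G}M_j(n)}{\sqrt{2\lambda n}}=\sqrt{e_G}\,\avg\frac{\hat s_k}{\sqrt{w_k}}+o(1).
\end{equation}

For a smooth function $H$ on $(0,\infty)$, sum the Taylor expansions of $H(w_{k+1})-H(w_k)$. This gives
\[
\avg H'(w_k)(\hat s_k+\zeta-w_k)=O_\zeta(m^{-1/2}).
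\]
With $H=\log$ we get $\avg\hat s_k/w_k\le1+O_\zeta(m^{-1/2})$, which proves (i). With $H(w)=2\sqrt w$, the averages of $(\hat s_k+\zeta)/\sqrt{w_k}$ and of $\sqrt{w_k}$ agree up to $O_\zeta(m^{-1/2})$. The arithmetic mean of these two terms is at least $\sqrt{\hat s_k}$, and $\zeta/\sqrt{w_k}\le\sqrt\zeta$. Therefore
\begin{equation}\label{eq:track}
\avg\frac{\hat s_k}{\sqrt{w_k}}\ge\avg\sqrt{\hat s_k}-\sqrt\zeta-O_\zeta(m^{-1/2}).
\end{equation}

Let $x_k$ be the empirical distribution of the rules used in block $k$. The conditional law of a frame under $Q$ is within $o(1)$ of its law under $P^0$. So with high probability, in every block, the vector of delivery rates is $\mu(x_k)+o(1)$ and $\hat s_k^G=s_G(x_k)+o(1)$. Also, $M$ has nonnegative drift under $Q$. So with high probability $W\ge M\ge-\eta_0n$ at all block boundaries.

Suppose these events occur and the second alternative in (ii) fails. Then every debt is below $\eta_0n$, and the lower bound on $W$ gives $|d_j|=O(\eta_0n)$ at all block boundaries. Hence $\mu(x_k)=q+O(m\eta_0)+o(1)$ for every $k$. By compactness, if $\eta_0$ is small enough, each $s(x_k)$ is within $\zeta$ of $\mathcal S$. It follows that
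\[
\sum_G\sqrt{e_G\hat s_k^G}\ge\kappa-O(\sqrt\zeta)\qquad\text{for every }k.
\]
Together with~\eqref{eq:comp}, \eqref{eq:track} and $W\ge M$, this gives the first alternative.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:heavy}, and fix $f$ and $\eps_0\in(0,1)$. There is $\delta_0>0$ such that the following holds for all $\delta<\delta_0$ and all integers $T\ge L^3$. If a policy, possibly randomized, $(f,\delta)$-guarantees bounds $b_j\ge0$, then
\[
\sum_{j=1}^N\frac{b_j(t)}{p_j}\ge(1-\eps_0)B_{\Kl}(t)\qquad\text{for some }t\in[\sqrt T,T].
\]
\end{theorem}

\begin{proof}
Suppose the inequality fails for all $t\in[\sqrt T,T]$. Write $K=\Kl$ and $\ell=\ell(T)$, and put
\[
\bar B(t)=\sqrt{2t(\sigma^2\ell+K^2L)},\qquad\chi=\frac{\sigma^2\ell}{\sigma^2\ell+K^2L}.
\]
Then $B_K(t)\le\bar B(t)$ for $t\le T$. Fix $\eps$ small compared with $\eps_0$. Constants in $O(\cdot)$ depend only on the network. Limits are taken as $\delta\to0$, uniformly in $T$ and in the policy. Since $L\le T^{1/3}$, we have $b_j(t)=o(t)$ uniformly on $[\sqrt T,T]$.

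Let $V_j$ be the event that $d_j(t)>b_j(t)$ for some $t\le T$, and let $V=\bigcup_jV_j$. The guarantee gives $P^0(V)\le N\delta$. We construct a law $Q$ under which $V$ is likely, although no client looks faulty.

\smallskip\noindent\emph{Step 1: Waiting for an excursion.}
If $\chi\le\eps^2$, put $u=0$ and $n=T$, and go to Step 2.

Otherwise, let all reports follow $P^0$ at first. Take Lemma~\ref{lem:steer} with a single group, budget $1$, accuracy $\eps$ and $\lambda=(1-\eps)\ell$. By Lemma~\ref{lem:shares}(ii), $\kappa=\sigma$. Let $D\ge\eps^{-2}$ be a fixed integer with $\eta_0(D-1)-1\ge\eta_0D/2$. Consider the times $u_i=\lceil\sqrt T\rceil D^i$, $i\ge0$, that do not exceed $T^{3/4}$. Their number is of order $\log T$, that is, of order $\exp(\ell)$.

Apply the lemma to the increments over $(u_{i-1},u_i]$, given the past and the seed of the policy. By (i) and a change of measure, event (ii) has conditional $P^0$-probability at least $\frac34\exp(-(1-\eps^2)\ell)$. So with probability $1-o(1)$, event (ii) occurs for some $i$.

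Its second alternative produces a debt of at least $\eta_0(u_i-u_{i-1})-u_{i-1}\ge\eta_0u_i/2$. This implies $V$, which has probability $o(1)$. Also, by the Azuma--Hoeffding inequality and a union bound, $W(u_i)\ge M(u_i)\ge-O(\sqrt{u_i\ell})$ for all $i$, with probability $1-o(1)$. Hence, with probability $1-o(1)$, some $i$ satisfies
\begin{equation}\label{eq:exc}
W(u_i)\ge(1-C_0\eps)\,\sigma\sqrt{2u_i\ell},
\end{equation}
where $C_0$ depends only on the network. Let $u$ be the first such $u_i$, and put
\[
n=\big\lceil u\max\{(1-\chi)/\chi,\ \eps^2\}\big\rceil .
\]
Then $\eps^2u\le n\le\eps^{-2}u+1$, so $u+n\le T$ for small $\delta$.

\smallskip\noindent\emph{Step 2: Extending it.}
Let $e\in\mathcal E$ attain $\Kl$. In frames $u+1,\dots,u+n$, generate the reports by Lemma~\ref{lem:steer}, with one group per client, budgets $e_j$, accuracy $\eps/(2N)$ and $\lambda=(1-\eps)L$. The lemma applies because $n\ge\eps^2L^{3/2}$. From here on $\eta_0$ is the constant of this second application. At all other times, reports follow $P^0$. Call the resulting law $Q$.

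Let $\Omega$ be the event that this step starts and that (i) and (ii) hold for it. Then $Q(\Omega)\ge1/2$. We claim that $\Omega\subseteq V$.

Consider first the alternative in which some debt rises by $\eta_0n$ after time $u$. If $u=0$, this happens at a time $t\ge\eta_0T\ge\sqrt T$, and $V$ occurs. If $u>0$ and $V$ has not occurred by time $u$, then every debt is at most $o(u)$ at time $u$. Since $W(u)\ge0$, every debt is also at least $-o(u)$. A rise of $\eta_0n\ge\eta_0\eps^2u$ then takes the debt above its bound, which is $o(u+n)$.

In the other alternative,
\[
W(u+n)\ge(1-O(\eps))\big(\sigma\sqrt{2u\ell}+K\sqrt{2nL}\big).
\]
If $\chi\le\eps^2$, the last bracket equals $\sqrt{1-\chi}\,\bar B(T)$. Otherwise $n\ge u(1-\chi)/\chi$, so the bracket is at least $\bar B(u/\chi)$, while $u+n\le(1+O(\eps))u/\chi$. In both cases
\[
W(u+n)\ge(1-O(\eps))\bar B(u+n)>\sum_jb_j(u+n)/p_j ,
\]
and $V$ occurs. This proves the claim.

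\smallskip\noindent\emph{Step 3: Every client could be honest.}
For each $j$, choose $F_j\not\ni j$ with $|F_j|\le f$ and $\sum_{i\notin F_j}e_i\le1$. Let $P_j$ be the law in which the clients in $F_j$ use the conditional report probabilities of $Q$, and the others are honest. This is an admissible behavior of $F_j$. Client $j$ is honest under $P_j$, so its reported debt is its true debt, and $P_j(V_j)\le\delta$.

On $\Omega$ we have
\[
\frac{dQ}{dP_j}=\prod_{i\notin F_j}\Lambda_i\le\exp\big((1+\eps/2)(1-\eps)L\big)\le\delta^{-(1-\eps/2)} .
\]
Therefore
\[
\frac12\le Q(\Omega)\le\sum_jQ(\Omega\cap V_j)\le N\delta^{\eps/2},
\]
which is false for small $\delta$.
\end{proof}

\subsection{A Notion of Optimality}

Theorem~\ref{thm:upper} divides the total bound among the clients in any proportions. So we take the total $\sum_jb_j/p_j$ as the cost, and define
\[
\mathcal J(\delta,T)=\inf\ \max_{\sqrt T\le t\le T}\ \frac{\sum_jb_j(t)/p_j}{B_{\Ku}(t)} .
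\]
The infimum is over all nonnegative bounds that some policy $(f,\delta)$-guarantees.

\begin{theorem}\label{thm:opt}
Assume~\eqref{eq:heavy}, and suppose that $f=N-1$ or $\tau\le N$. Then $\mathcal J(\delta,T)\to1$ as $\delta\to0$, uniformly over integers $T\ge\log^3(1/\delta)$. The constant is
\[
\Ku=\min_{s\in\mathcal S}\sum_{j=1}^N\sqrt{s_j}\quad\text{if }f=N-1,\qquad
\Ku^2=\sigma^2+2\max_{|U|=f+1}\sum_{\substack{i,j\in U\\ i<j}}\sqrt{c_ic_j}\quad\text{if }\tau\le N .
\]
\end{theorem}

\begin{proof}
For $t\ge\sqrt T\ge L^{3/2}$ we have $L/B_{\Ku}(t)=O(L^{-1/4})$. So Theorem~\ref{thm:upper} gives $\limsup\mathcal J\le1$, uniformly in $T$. By Lemma~\ref{lem:K}, $\Kl=\Ku$, so Theorem~\ref{thm:lower} gives $\liminf\mathcal J\ge1$, also uniformly. The formulas follow from~\eqref{eq:Kformula} and Lemma~\ref{lem:shares}.
\end{proof}

For $\tau=1$ and $f=N-1$ the constant is $\sum_j\sqrt{c_j}$. The same sum appears in the upper bound of~\cite{shk}, where the fluctuations of the clients are bounded one at a time. Here it is the exact coefficient of the confidence term when no client trusts another.

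\subsection{Symmetric Users}

Let $\tau\le N$, $p_j=p$, $q_j=p\tau/N$ and $\alpha_j=p/N$. Then $\sigma^2=\tau(1-p)/p$ and $c_j=\sigma^2/N$. For a fixed network, the optimal common bound, in the sense of Theorem~\ref{thm:opt}, is
\[
b(t)=\frac1N\sqrt{2t\,\tau p(1-p)\left[\ell(t)+\Big(1+\frac{f(f+1)}N\Big)\log\frac1\delta\right]} .
\]
The factor $1+f(f+1)/N$ is the increase in variance that would result if $f$ clients copied the noise of one honest client. At $f=N-1$ it equals $N$, which corresponds to the variance under round robin. The coefficient of $\ell(t)$ keeps its pooled value for every $f$.

\section{Conclusions and Further Work}\label{sec:concl}

With one tight rate constraint and known reliabilities, the pathwise gain of debt based scheduling does not require trust. Each honest client can keep the optimal iterated logarithm constant, whatever the others report. Distrust is paid for only in the confidence term, and we have found that price exactly when $f=N-1$ or $\tau\le N$.

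Three questions remain. First, when $\tau>N$ and $f<N-1$, we have not shown that our bounds meet. There the access point can move variance away from suspicious clients, and the answer may be the value of a dynamic game. Second, our guards are built from conditional probabilities over an infinite horizon, and we make no claim that they can be computed efficiently. Third, Theorem~\ref{thm:transfer} applies when several rate constraints are tight, but the exact finite confidence law for that case is open.

\end{document}
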